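\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\succeqB}{\succeq_{\!B}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Lev}{\mathcal{L}}

\title{\textbf{Blackwell Dominance and Complex States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the number of observations of one finite-signal experiment needed,
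per observation, to simulate a large sample from another exactly, when the state
space is an arbitrary set. We assume that the algebraic closure of the source is
smooth, with transversal corners, where it meets the probability simplex. We also
assume that the target probabilities are polynomials in the source probabilities
that are strictly positive on that intersection; polynomial dependence is
necessary for any simulation. The cost is the supremum of the ratios of
multivariate R\'enyi divergences, provided that one state in each divergence of
order at least one is allowed to be a \emph{complex} point of the closure. With
finitely many states no new points arise, and the known formula is recovered.
With infinitely many states they cannot be omitted: we exhibit a coin that costs
at most $27.25$ tosses of another on every finite set of states, and more than
$56$ on every infinite set. The proof combines a Vergleichsstellensatz of Fritz
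with a classification of the multiplicative subadditive functions on the
polynomials that are positive on a compact set.
\end{abstract}

\section{Introduction}

An experiment $P$ Blackwell dominates an experiment $Q$, written $P\succeqB Q$,
if a single stochastic kernel $K$ satisfies
\begin{equation}
Q_\theta(y)=\sum_xP_\theta(x)K(x,y)\qquad\text{for all states }\theta\text{ and signals }y.
\label{eq:garbling}
\end{equation}
When experiments can be repeated, the basic quantity is the number of source
observations needed per target observation. With finitely many states and bounded
likelihood ratios, this cost is a supremum of ratios of R\'enyi divergences. Most
statistical models, beginning with a coin of unknown bias, have infinitely many
states. We determine the cost in that setting, for finite signal spaces.

The cost is not the limit of the costs on finite sets of states. A garbling of
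$P^{\otimes n}$ is a polynomial identity in the source probabilities. It therefore
persists at every complex solution of the polynomial equations that the model
satisfies. At such a point the ``probabilities'' are complex numbers, but a
stochastic kernel still contracts their moduli. Each such point supplies further
data-processing inequalities.

Our main result, Theorem~\ref{thm:main}, says that these inequalities and the
usual ones determine the cost. It applies to regular sources and strictly positive
polynomial targets, as defined in Section~2, and it places no structure on the
state space. Corollary~\ref{cor:dice} evaluates the cost when the source is an
unrestricted coin or die. Proposition~\ref{prop:example} shows that the complex
points change the answer.

The main new ingredient is Theorem~\ref{thm:class}. It describes all
multiplicative subadditive functions on the polynomials that are positive on a
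compact set. Each is built from one distinguished point, possibly complex, and a
measure on the set. This explains why one complex state per divergence is enough.
The classification and the details of the sufficiency proof are in the appendices.

\subsection*{Relation to earlier work}

Mu, Pomatto, Strack, and Tamuz (2021) characterized large-sample dominance for
generic bounded pairs with two states, found the corresponding cost, and made a
conjecture for finitely many states. Farooq, Fritz, Haapasalo, and Tomamichel
(2024) proved a variant of the conjecture. Verhagen, Tomamichel, and Haapasalo
(2024) allowed unequal supports, and Haapasalo (2026) gave the rate formula for
general signal spaces with bounded likelihood ratios. All of these results concern
finitely many states. From the last three papers we take the strategy of applying
a theorem of Fritz (2021) and identifying the monotones that it requires.

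Our starting point is Liu (2026). That paper refutes the original conjecture by a
pair that lies on the boundary of the divergence inequalities; another
counterexample appears in Balsubramani (2026). Liu also solves a one-observation
problem with countably many states, and notes that the moment-generating-function
(MGF) conditions have been formulated only for finitely many. We find the form
these conditions take for an infinite state space when signals are finite.

Simulating one coin with another is the Bernoulli factory problem of Keane and
O'Brien (1994). The use of P\'olya's theorem for this purpose follows Mossel and
Peres (2005). For an unrestricted source, exact simulation is a question about the
signs of coefficients of high powers of polynomials. Inequalities at complex points
are familiar there; see De Angelis (2003), Bergweiler and Eremenko (2015), Tan and
To (2018), and Michelen and Sahasrabudhe (2020). Corollary~\ref{cor:dice} is close
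to that work. For a general model the coefficients are not unique, and they must
be chosen for all target signals together so as to form a stochastic kernel.

\section{Experiments and their complex states}

Let $\Theta$ be a nonempty set. The source $P=(P_\theta)_{\theta\in\Theta}$ has a
finite signal space $X$ with $d$ elements, and the target $Q$ has a finite signal
space $Y$. Let $n(m)$ be the least $n$ with $P^{\otimes n}\succeqB Q^{\otimes m}$,
or $\infty$ if there is none. This sequence is subadditive, and the \emph{cost} of
$Q$ is
\[
c(P,Q)=\lim_{m\to\infty}\frac{n(m)}m=\inf_{m\ge1}\frac{n(m)}m .
\]

Let $p=(p_x)_{x\in X}$ be variables, and let $I\subset\R[p]$ be the ideal of
polynomials that vanish at every vector $P_\theta$. Define
\[
V=\{z\in\CC^X: g(z)=0\text{ for all }g\in I\},\qquad \Omega=V\cap[0,\infty)^X .
\]
We call the points of $V$ \emph{complex states}. They satisfy $\sum_xz_x=1$, so
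$\Omega$ is a compact subset of the probability simplex. It contains every
$P_\theta$, and we also use the letter $\theta$ for its points. If $\Theta$ is
finite, then $V=\Omega=\{P_\theta:\theta\in\Theta\}$.

The ring $R=\R[p]/I$ consists of the functions on $\Theta$ that are polynomials in
the source probabilities. Each has a well-defined value at every point of $V$. If
the entries of an experiment $E$ lie in $R$, we write $E_z(s)$ for the value at
$z$ of the probability of signal $s$. Thus $P_z(x)=z_x$. Let $R_+\subset R$ consist
of the classes of polynomials with nonnegative coefficients.

The target is \emph{admissible} if $Q_\theta(y)=q_y(P_\theta)$ for polynomials $q_y$
that are strictly positive on $\Omega$.

The source is \emph{regular} if each $z\in\Omega$ admits real polynomials
$\xi_1,\dots,\xi_d$ that vanish at $z$ and have linearly independent gradients
there, and disjoint index sets $Z$ and $B$, such that:
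\begin{enumerate}[label=(R\arabic*)]
\item the $\xi_i$ with $i\in Z$ lie in $I$ and generate $I$ in the local ring at $z$;
\item each $\xi_i$ with $i\in B$ is one of the variables $p_x$;
\item near $z$, the set $\Omega$ is given by $\xi_i=0$ for $i\in Z$ and $\xi_i\ge0$ for $i\in B$.
\end{enumerate}
Every source with finitely many states is regular. So is every source for which $V$
is the whole hyperplane $\sum_xz_x=1$. More generally, it suffices that $V$ be
nonsingular along $\Omega$ and transversal to the faces of the simplex. Nothing is
assumed about $V$ away from $\Omega$.

\begin{lemma}[Finite cost]\label{lem:polya}
If some $n(m)$ is finite, then the entries of $Q$ lie in $R_+$, so they are
polynomial and nonnegative on $\Omega$. Every admissible target is a garbling of
some $P^{\otimes k}$. Every element of $R$ that is strictly positive on $\Omega$
lies in $R_+$.
\end{lemma}

\begin{proof}
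The first claim follows from \eqref{eq:garbling} and $Q^{\otimes m}\succeqB Q$.

For the second, choose representatives with $\sum_yq_y=1$. Let $w$ be the sum of
the squares of generators of $I$, scaled to be at most $1$ on the simplex. Its zero
set in the simplex is $\Omega$. The polynomials
\[
(1-w)^Mq_y+\bigl(1-(1-w)^M\bigr)/|Y|
\]
represent the $q_y$ and sum to one. For large $M$ they are strictly positive on the
whole simplex. By P\'olya's theorem they agree there with forms of a common degree
$k$ that have nonnegative coefficients. These forms sum to $(\sum_xp_x)^k$.
Dividing their coefficients by the multinomial coefficients gives a stochastic
kernel from $P^{\otimes k}$ to $Q$.

For the third claim, apply the second to $(\varepsilon f,1-\varepsilon f)$.
\end{proof}

Thus the only targets of finite cost that admissibility excludes are those with a
zero on $\Omega$.

\section{The complex-state MGF conditions}

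Let $E$ be an experiment with entries in $R_+$. For $z\in V$ and a finite positive
measure $\mu$ on $\Omega$, of total mass $|\mu|\ge0$, put
\begin{equation}
D_{z,\mu}(E)=\log\sum_{s:\,E_z(s)\ne0}|E_z(s)|^{1+|\mu|}
\exp\Bigl(-\int\log E_\theta(s)\,d\mu(\theta)\Bigr).
\label{eq:D}
\end{equation}
For a probability measure $\mu$ on $\Omega$, put
\begin{equation}
H_\mu(E)=-\log\sum_s\exp\Bigl(\int\log E_\theta(s)\,d\mu(\theta)\Bigr).
\label{eq:H}
\end{equation}
Either may be infinite. If $z\in\Omega$ and $\mu$ has finite support, these are the
usual multivariate R\'enyi divergences up to positive factors. They correspond to
the positive and negative MGF domains of Mu et al. The new feature is that $z$
ranges over all of $V$. For $\lambda>0$ consider the condition
\begin{equation}
\tag{$\mathrm C_\lambda$}
D_{z,\mu}(Q)\le\lambda D_{z,\mu}(P)\quad\text{and}\quad H_\mu(Q)\le\lambda H_\mu(P)
\quad\text{for all }z\in V\text{ and finitely supported }\mu.
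\label{eq:C}
\end{equation}
For admissible $Q$, the condition extends to arbitrary $\mu$. Indeed, the logarithms
of the entries of $P$ and $Q$ are bounded above on $\Omega$, so the strong law of
large numbers approximates their integrals by empirical averages.

\begin{proposition}[Necessity]\label{prop:nec}
If $P^{\otimes n}\succeqB Q^{\otimes m}$ with $m,n\ge1$, then \eqref{eq:C} holds with
$\lambda=n/m$.
\end{proposition}

\begin{proof}
The garbling equations are identities in $R$, so they hold at every point of $V$.
Let $t_1,\dots,t_k>0$ have sum $t$. By H\"older's inequality, the function
$(w,u)\mapsto|w|^{1+t}\prod_ju_j^{-t_j}$, set to zero when $w=0$, is sublinear on
$\CC\times[0,\infty)^k$. When $t=1$, the function $\prod_ju_j^{t_j}$ is superlinear.
Hence garbling cannot increase \eqref{eq:D} or \eqref{eq:H}. Both are additive under
products.
\end{proof}

\section{Main theorem and consequences}

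\begin{theorem}[Cost formula for an arbitrary state space]\label{thm:main}
Let $P$ and $Q$ be finite-signal experiments on any state space. If $P$ is regular
and $Q$ is admissible, then
\[
c(P,Q)=\inf\{\lambda>0:\ \eqref{eq:C}\text{ holds}\}.
\]
In particular, if \eqref{eq:C} holds for some $\lambda<1$, then
$P^{\otimes n}\succeqB Q^{\otimes n}$ for all large $n$. If it fails for $\lambda=1$,
then $P^{\otimes n}\not\succeqB Q^{\otimes n}$ for every $n\ge1$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:nec} gives the lower bound on the cost and the last claim.
Conversely, assume \eqref{eq:C} and take positive integers with $n/m>\lambda$.
Appendix~\ref{app:semiring} constructs a preordered semiring containing $P$ and $Q$.
Proposition~\ref{prop:spectrum} shows that $a=Q^m$ and $b=P^n$ satisfy all the strict
inequalities in Fritz's theorem, stated as Theorem~\ref{thm:fritz}. Hence
$P^{\otimes nk}\succeqB Q^{\otimes mk}$ for large $k$, and $c(P,Q)\le n/m$.
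\end{proof}

The formula simplifies when the source probabilities satisfy no polynomial relation
other than normalization. Write $|z|=(|z_x|)_{x\in X}$.

\begin{corollary}[Unrestricted coins and dice]\label{cor:dice}
If $V$ is the hyperplane $\sum_xz_x=1$ and $Q$ is admissible, then
\[
c(P,Q)=\max_{y\in Y}\ \sup_{z\in V,\ \|z\|_1>1}\
\frac{\log|q_y(z)|-\log q_y\bigl(|z|/\|z\|_1\bigr)}{\log\|z\|_1}\qquad(d\ge2).
\]
\end{corollary}

\begin{proof}
Take $\theta=|z|/\|z\|_1$ and $\mu=t\delta_\theta$. Then
$D_{z,\mu}(P)=(1+t)\log\|z\|_1$, while
$D_{z,\mu}(Q)\ge(1+t)\log|q_y(z)|-t\log q_y(\theta)$. Letting $t\to\infty$ gives the
lower bound.

Conversely, let $\lambda$ exceed the right side, which is nonnegative. On the
nonnegative orthant define the continuous functions
$F_y(w)=\|w\|_1^\lambda\,q_y(w/\|w\|_1)$. Then
\[
|q_y(z)|\le F_y(|z|)\quad(z\in V),\qquad \sum_yF_y(w)=\|w\|_1^\lambda .
\]
The function $\psi_y(s)=\log F_y(e^s)$ extends holomorphically near each
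$s\in\R^X$. The first relation says that $\re\psi_y(s+it)\le\psi_y(s)$ for small
real $t$. So $\psi_y$ has a positive semidefinite Hessian and is convex. By
continuity, for nonnegative vectors $w_j$ and positive weights $\alpha_j$ summing
to one,
\begin{equation}
F_y\Bigl(\prod_jw_j^{\alpha_j}\Bigr)\le\prod_jF_y(w_j)^{\alpha_j},
\label{eq:logconvex}
\end{equation}
where products and powers of vectors are coordinatewise.

Let $\mu=\sum_jt_j\delta_{\theta_j}$ have mass $t$. If $t=1$, apply
\eqref{eq:logconvex} to the $\theta_j$ and sum over $y$ to get
$H_\mu(Q)\le\lambda H_\mu(P)$. If $D_{z,\mu}(P)<\infty$, put
$w=|z|^{1+t}\prod_j\theta_j^{-t_j}$, with $w_x=0$ when $z_x=0$. Then $|z|$ is a
weighted geometric mean of $w$ and the $\theta_j$, so
\[
|q_y(z)|^{1+t}\le F_y(|z|)^{1+t}\le F_y(w)\prod_jq_y(\theta_j)^{t_j}.
\]
Dividing by the last product and summing gives
$D_{z,\mu}(Q)\le\lambda\log\|w\|_1=\lambda D_{z,\mu}(P)$. Now apply
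Theorem~\ref{thm:main}.
\end{proof}

\begin{proposition}[Finite sets of states do not determine the cost]\label{prop:example}
Let $\Theta\subset[0,1]$. Let $P_\theta$ be a coin with bias $\theta$, and let
$Q_\theta$ be a coin with bias $\frac12\bigl((2\theta-1)^2+\frac1{100}\bigr)$. Then
$c(P,Q)\le27.25$ if $\Theta$ is finite, and $c(P,Q)>56$ if $\Theta$ is infinite.
\end{proposition}

\begin{proof}
If $\Theta$ is infinite, Corollary~\ref{cor:dice} applies. At
$z=(\frac12+\frac i{10},\frac12-\frac i{10})$ we have $\|z\|_1=\sqrt{1.04}$ and
$|q_1(z)|=3q_1(\frac12,\frac12)$. Hence $c(P,Q)\ge2\log3/\log1.04>56$.

If $\Theta$ is finite, every $z\in V$ is nonnegative, so $|q_y(z)|=F_y(|z|)$. By the
last paragraph of the preceding proof, it suffices to show that $\psi_1$ and $\psi_2$
are convex for $\lambda=27.25$. Put $u=2\theta-1=\tanh\tau$. By homogeneity, we need
convexity of $\log q_y+\lambda\log\cosh\tau$ in $\tau$. This means that
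$(1-u^2)q_y'(u)/q_y(u)+\lambda u$ is nondecreasing on $(-1,1)$. With
$\varepsilon=1/100$, the first term equals
\[
-2u+\frac{2(1+\varepsilon)u}{u^2+\varepsilon}\quad(y=1),\qquad
-2u+\frac{2(1-\varepsilon)u}{2-\varepsilon-u^2}\quad(y=2).
\]
The derivatives are at least $-2-(1+\varepsilon)/(4\varepsilon)=-27.25$ and $-2$,
respectively.
\end{proof}

In this example $P^{\otimes28}$ dominates $Q$ in large samples on every finite set of
states. On any countably infinite set, even $P^{\otimes56}$ fails to dominate $Q$ at
every sample size.

\begin{remark}[The value $\lambda=1$]
Liu's three-state pair satisfies $(\mathrm C_1)$, yet dominance fails at every sample
size. The requirement $\lambda<1$ in Theorem~\ref{thm:main} therefore cannot be
relaxed to $\lambda\le1$. It can be relaxed in the setting of
Corollary~\ref{cor:dice}. There $(\mathrm C_1)$ with $\mu=0$ gives
$|q_y(z)|\le\|z\|_1$, so each $q_y$ is affine. Its values at the vertices of the
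simplex form a kernel, and $P\succeqB Q$ already for one observation.
\end{remark}

\appendix

\section{Multiplicative subadditive functions}\label{app:class}

In this appendix $\Omega$ is any nonempty compact subset of $\R^d$, and $\mathcal P$
is the set of real polynomials that are strictly positive on $\Omega$. We study
functions $N$ with values in $[0,\infty)$ that satisfy
\begin{equation}
N(fg)=N(f)N(g),\qquad N(f+g)\le N(f)+N(g),\qquad N(c)=c\ \text{ for constants }c.
\label{eq:N}
\end{equation}
A \emph{L\'evy functional} at $z\in\R^d$ has the form
\begin{equation}
\Lev h=b\cdot\nabla h(z)+\sum_{i,j}a_{ij}\partial_i\partial_jh(z)
+\int\bigl(h(\theta)-h(z)-\nabla h(z)\cdot(\theta-z)\bigr)\,d\mu(\theta).
\label{eq:levy}
\end{equation}
Here $b\in\R^d$, the matrix $a$ is positive semidefinite, and $\mu$ is a positive
measure of bounded support on $\R^d\setminus\{z\}$ with
$\int|\theta-z|^2d\mu<\infty$.

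\begin{theorem}[Classification]\label{thm:class}
If $N:\mathcal P\to[0,\infty)$ satisfies \eqref{eq:N}, then one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item There are $z\in\CC^d\setminus\Omega$ and a finite positive measure $\mu$ on
$\Omega$ with
\[
N(f)=|f(z)|^{1+|\mu|}\exp\Bigl(-\int\log f\,d\mu\Bigr).
\]
\item There are $z\in\Omega$ and a L\'evy functional $\Lev$ at $z$, whose measure is
carried by $\Omega$, with
\[
N(f)=f(z)\exp(-\Lev\log f).
\]
\end{enumerate}
If $\theta_0\in\Omega$ and $\log N$ is finite and convex on
$\{f\in\mathcal P:f(\theta_0)=1\}$, then \textup{(b)} holds with $z=\theta_0$. If
$N(f)$ depends only on $f$ modulo an ideal $I$ that vanishes on $\Omega$, then $z$ is
a zero of $I$, and in case \textup{(b)} $\Lev$ vanishes on $I$.
\end{theorem}

The proof differentiates $N$ at $1$ and finds a quadratic form with one positive
square. Step~2 is the Pontryagin--Naimark eigenvector argument (Naimark, 1963).
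Step~3 follows the classical representation theory of such forms (see Sasv\'ari,
1994). For a complex polynomial $h$, we write $\bar h$ for the polynomial with
conjugate coefficients, and $|h|^2$ for the real polynomial $h\bar h$.

\begin{proof}
\emph{Step 1: a harmonic function.}
On each finite-dimensional space of polynomials, $N$ is convex on an open set, and
hence locally Lipschitz. The limit
\[
\ell(g)=\lim_{\varepsilon\downarrow0}\frac{N(1+\varepsilon g)-1}{\varepsilon}
\]
exists and is positively homogeneous. It is additive, because
$N(1+\varepsilon g)N(1+\varepsilon h)=N(1+\varepsilon(g+h)+\varepsilon^2gh)$. So $\ell$
is linear, with $\ell(1)=1$. We extend it complex-linearly.

For a real polynomial $g$, put
\[
U_g(\zeta)=\tfrac12\log N\bigl(|\zeta-g|^2\bigr),\qquad\zeta\in\CC\setminus g(\Omega).
\]
This function is continuous with values in $[-\infty,\infty)$. Where it is finite,
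the Lipschitz property gives
\[
\sum_{j=0}^3U_g(\zeta+i^j\varepsilon)
=\tfrac12\log N\bigl(|(\zeta-g)^4-\varepsilon^4|^2\bigr)=4U_g(\zeta)+O(\varepsilon^4),
\]
locally uniformly in $\zeta$. Dividing by $\varepsilon^2$ shows that its distributional
Laplacian vanishes. Thus $U_g$ is harmonic wherever it is finite.

The function $u(w)=\frac12\log N(|1-wg|^2)=U_g(1/w)+\log|w|$ is finite and continuous
near $w=0$, so it is harmonic there. Since $u(0)=0$ and $u(\bar w)=u(w)$, we have
$u(w)=-\re\sum_{k\ge1}c_kw^k/k$ with real $c_k$. For small real $w$,
\[
\sum_{\omega^k=1}u(\omega w)=\log N(1-w^kg^k).
\]
Comparing the terms of order $w^k$ gives $c_k=\ell(g^k)$. Hence
\begin{equation}
U_g(\zeta)=\log|\zeta|-\re\sum_{k\ge1}\frac{\ell(g^k)}{k\zeta^k}
\quad\text{for large }|\zeta|,
\label{eq:expansion}
\end{equation}
and $|\ell(g^k)|\le\rho_g^k$ for some $\rho_g>0$ and all $k$. For real $w$, the function
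$e^{u(w)}=N(1-wg)$ is convex. Its second derivative at zero is $\ell(g)^2-\ell(g^2)$.
Applying this to real and imaginary parts gives
\begin{equation}
\ell(|h|^2)\le|\ell(h)|^2\qquad\text{for every complex polynomial }h.
\label{eq:lorentz}
\end{equation}

\emph{Step 2: the distinguished point.}
Put $[h,k]=\ell(h\bar k)$. By \eqref{eq:lorentz}, the form $-[\cdot,\cdot]$ is positive
semidefinite on $\ker\ell$. Let $\mathcal H_0$ be the associated Hilbert space. Map $h$
to $(\ell(h),h-\ell(h))$ in the Hilbert space $\mathcal H=\CC\oplus\mathcal H_0$. The
image is dense, and the form becomes
\[
[(s,v),(s',v')]=s\bar s'-\langle v,v'\rangle .
\]
Thus $|[h,k]|\le\|h\|\|k\|$ and $\|h\|=\sup_{\|k\|\le1}|[h,k]|$. For real $g$ we have
$\|g^k\|^2=2\ell(g^k)^2-\ell(g^{2k})\le4\rho_g^{2k}$, and so
\begin{equation}
|\ell(g^kh)|\le2\rho_g^k\|h\|.
\label{eq:growth}
\end{equation}

Multiplication by $g$ is bounded. To see this, let $\varepsilon=1/(2\rho_g)$, and let
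$s_n$ be the Taylor polynomials in $g$ of $\sqrt{1\pm\varepsilon g}$. Then $\|s_n\|\le4$,
and \eqref{eq:lorentz} gives $\ell(s_n^2|h|^2)\le|\ell(s_nh)|^2\le16\|h\|^2$. By
\eqref{eq:growth}, the left side tends to $\ell((1\pm\varepsilon g)|h|^2)$. Hence
$|[gh,h]|\le17\|h\|^2/\varepsilon$, and polarization gives the bound.

Let $M_j$ be multiplication by the $j$th variable. These bounded operators commute and
are symmetric for $[\cdot,\cdot]$. So the operators $T_j=\exp(itM_j)$, with $t>0$ small,
commute and preserve the form. The set $\mathcal B=\{(1,v):\|v\|\le1\}$ is convex and
weakly compact. Each $T_j$ maps it to nonzero vectors on which the form is nonnegative,
and such vectors have a nonzero first coordinate. Dividing by that coordinate gives a
weakly continuous self-map of $\mathcal B$.

By the Schauder--Tychonoff theorem, $T_1$ has an eigenvector in $\mathcal B$. The
intersection of $\mathcal B$ with its eigenspace is convex, weakly compact, and
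preserved by the other maps. Repeating the argument gives a common eigenvector
$e=(1,v)$ of all the $T_j$. Since $t$ is small, $M_j$ is a power series in $T_j-1$.
Hence $M_je=\bar z_je$ for some $z\in\CC^d$.

By symmetry, $[h,e]=h(z)$ for every polynomial $h$. If $h(z)=0$, then
$|\ell(h)|=|\langle h-\ell(h),v\rangle|\le\|h-\ell(h)\|$. That is,
\begin{equation}
\ell(|h|^2)\le0\qquad\text{whenever }h(z)=0.
\label{eq:cond}
\end{equation}
If $N$ factors through $I$, then $\ell$ vanishes on $I$. Every $h\in I$ then has
$\|h\|=0$, so $h(z)=0$. If $\log N$ is convex on $\{f(\theta_0)=1\}$, then
$-\ell(g^2)=u''(0)\ge0$ for every real $g$ vanishing at $\theta_0$. In that case
\eqref{eq:cond} holds at $\theta_0$, and we take $z=\theta_0$. The remaining steps use
no other property of $z$.

\emph{Step 3: the measure.}
Let $k$ be a complex polynomial with $k(z)=0$. By \eqref{eq:cond}, the functional
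$h\mapsto-\ell(|k|^2h)$ is nonnegative on squares. By \eqref{eq:growth} and repeated
Cauchy--Schwarz, multiplication by each variable is bounded in its Hilbert space. The
spectral theorem represents it by a unique compactly supported measure $\nu_k$ on
$\R^d$, and the supports lie in a box independent of $k$. Uniqueness gives
$|k'|^2\nu_k=|k|^2\nu_{k'}$. Hence there is a measure $\mu$ on $\R^d\setminus\{z\}$ with
$\nu_k=|k|^2\mu$ off $z$. It has bounded support, and $\int|\theta-z|^2d\mu<\infty$.

On the ideal generated by the $|k|^2$, define $\Lambda(h)=-\ell(h)-\int h\,d\mu$. Then
$\Lambda(|k|^2h)=\nu_k(\{z\})h(z)$. By polarization, the complexification of this ideal
is $\mathfrak m_z\mathfrak m_{\bar z}$, where $\mathfrak m_z$ is the ideal of $z$.

If $z$ is not real, then $\mu$ is finite, $\Lambda=0$, and
$\mathfrak m_z\mathfrak m_{\bar z}=\mathfrak m_z\cap\mathfrak m_{\bar z}$. So for some
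$\kappa\in\CC$,
\begin{equation}
\ell(h)=\tfrac12\kappa\,h(z)+\tfrac12\bar\kappa\,h(\bar z)-\int h\,d\mu .
\label{eq:ellc}
\end{equation}
If $z$ is real, then $\Lambda$ is defined on $\mathfrak m_z^2$, vanishes on
$\mathfrak m_z^3$, and is nonnegative on real squares. It is therefore the second-order
term in \eqref{eq:levy}. Choosing $b$ to match $\ell$ on linear functions gives
\begin{equation}
\ell(h)=h(z)-\Lev h .
\label{eq:ellr}
\end{equation}
This also proves the claim that $\Lev$ vanishes on $I$.

\emph{Step 4: continuation.}
For real $g$, let $F_g$ be the closure of $g(\Omega\cup\supp\mu\cup\{z,\bar z\})$. It
consists of a compact subset of $\R$ and at most two further points, so its complement
is connected. Substituting $h=1/(\zeta-g)$ in the right side of \eqref{eq:ellc} or
\eqref{eq:ellr} defines a holomorphic function $G_g(\zeta)$ off $F_g$. By
\eqref{eq:expansion}, $2\,\partial U_g/\partial\zeta=G_g$ near infinity.

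This identity, with $U_g$ finite, holds everywhere off $F_g$. Indeed, suppose it holds
on an open subset of a disc disjoint from $F_g$. On a component of $\{U_g>-\infty\}$ in
that disc, $U_g$ then equals the real part of a primitive of $G_g$. By continuity, this
component is closed in the disc, so it is the whole disc.

We claim that $\mu$ is carried by $\Omega$. Suppose that $\theta\in\supp\mu$ lies
outside $\Omega\cup\{z\}$. Choose a real $g$ with $g(\theta)=0$, $g>0$ on $\Omega$, and
$g(z)\ne0$; a small linear perturbation of $|p-\theta|^2$ will do. Let $\nu$ be the image
of $\mu$ under $g$, restricted to a small interval about zero. Near zero,
$G_g(\zeta)+\int(\zeta-t)^{-1}d\nu(t)$ is holomorphic. On a small upper half-disc, $U_g$
is therefore $-\int\log|\zeta-t|\,d\nu(t)$ plus a bounded function, so it is bounded
below. By continuity $U_g(0)$ is finite. Hence $U_g$ is harmonic near zero, and $G_g$
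extends holomorphically across zero. Stieltjes inversion shows that $\nu$ vanishes near
zero, a contradiction.

Suppose now that $z\notin\Omega$, so that $\mu$ is finite. If $g(z)\notin g(\Omega)$, then
$U_g$ is harmonic and bounded above on a punctured disc about $g(z)$. By B\^ocher's
theorem, $G_g$ has at most a simple pole there, with real residue.

If $z$ is not real, taking $g(z)\notin\R$ shows that $\kappa$ is real. If $z$ is real, the
functional $\Lambda'(h)=\ell(h)+\int h\,d\mu$ depends only on the $2$-jet of $h$ at $z$.
When $g(z)=0$ and $g>0$ on $\Omega$, the coefficient of $\zeta^{-2}$ in $G_g$ is
$\Lambda'(g)$, which must vanish. Every real polynomial vanishing at $z$ is a difference
of two such $g$, as one sees by adding a multiple of $|p-z|^2$. So in both cases
\eqref{eq:ellc} holds with $\kappa$ real, and $\ell(1)=1$ gives $\kappa=1+|\mu|$.

Finally, let $f\in\mathcal P$. Substitute $h=\log|\zeta-f|$ in \eqref{eq:ellc} if
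$z\notin\Omega$, and in \eqref{eq:ellr} if $z\in\Omega$. The resulting function of $\zeta$
has the same gradient as $U_f$ off $F_f$, and the difference tends to zero at infinity.
So the two are equal. Letting $\zeta\to0$ and using $U_f(0)=\log N(f)$ gives (a) or (b).
\end{proof}

\section{The semiring of simulable experiments}\label{app:semiring}

We use the following case of Theorem~8.6 of Fritz (2021). It is restated as Theorem~8
of Farooq et al.\ (2024); we need only the case of a scalar-valued norm. An element
$u\succeq1$ of a preordered semiring is \emph{power universal} if $b\succeq a\ne0$
implies $au^k\succeq b$ for some $k$. A monotone map is \emph{nondegenerate} if it
separates some comparable pair.

\begin{theorem}[Fritz]\label{thm:fritz}
Let $S$ be a commutative preordered semiring with a power universal element $u$ and a
surjective homomorphism $\|\cdot\|:S\to[0,\infty)$ with trivial kernel. Suppose that two
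elements have equal norm exactly when they are joined by a chain of comparisons. Let
$\|a\|=\|b\|\ne0$, with $b$ power universal. Assume:
\begin{enumerate}[label=(\roman*)]
\item for every nondegenerate monotone homomorphism $\Phi$ with trivial kernel from $S$
to $([0,\infty),+,\cdot)$ or $([0,\infty),\max,\cdot)$, we have $\Phi(a)<\Phi(b)$ if $\Phi$
preserves order, and $\Phi(a)>\Phi(b)$ if $\Phi$ reverses order;
\item $\Gamma(a)<\Gamma(b)$ for every additive order-preserving $\Gamma:S\to\R$ with
$\Gamma(u)=1$ and $\Gamma(ss')=\|s\|\Gamma(s')+\|s'\|\Gamma(s)$.
\end{enumerate}
Then $b^k\succeq a^k$ for all large $k$.
\end{theorem}

Earlier applications let the total mass of an experiment vary with the state, which
requires finitely many states. We keep the total mass constant, and recover the
individual signals by extending each monotone to a larger algebra.

Let $\mathcal A$ be the real vector space spanned by symbols $[f]$, $f\in R_+$, subject
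to $[cf]=c[f]$ for $c\ge0$. It is an algebra under $[f][g]=[fg]$. An experiment with
entries $f_s\in R_+$ defines the element $\sum_s[f_s]$. Experiments that define the same
element differ only by splitting and merging proportional entries, so they are Blackwell
equivalent. Products in $\mathcal A$ correspond to independent observations.

Let $S\subset\mathcal A$ consist of the nonnegative multiples of finite-signal garblings
of powers of $P$. Order it by garbling, and let $\|\cdot\|$ be total mass. Every $A\in S$
of mass one satisfies
\begin{equation}
P^k\succeq A\succeq1\qquad\text{for some }k.
\label{eq:sandwich}
\end{equation}
Hence $S$ meets the standing hypotheses of Theorem~\ref{thm:fritz} with $u=P$, and every
$P^n$ with $n\ge1$ is power universal. By Lemma~\ref{lem:polya}, $S$ contains every
admissible experiment.

Let $J$ be the kernel of the homomorphism $\mathcal A\to R$, $[f]\mapsto f$. Let
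$\mathcal C$ be the convex cone generated by the elements $[f]+[g]-[f+g]$. It spans $J$,
it is stable under multiplication by each $[f]$, and it contains $A-A'$ whenever
$A\succeq A'$. Conversely, for small $\varepsilon$ the experiment
$(\varepsilon f,\varepsilon g,1-\varepsilon f-\varepsilon g)$ is a garbling of a power of
$P$. Merging its first two signals shows that each generator of $\mathcal C$ is such a
difference $A-A'$. It follows that $S$ spans $\R1\oplus J$, and that $J$ is spanned by the
elements $A-1$ with $A\in S$ of mass one.

\begin{proposition}[All monotones obey the bound]\label{prop:spectrum}
Let $P$ be regular and $Q$ admissible, and assume \eqref{eq:C}. The maps in
Theorem~\ref{thm:fritz} satisfy:
\begin{enumerate}[label=(\alph*)]
\item $\Phi(P)>1$ and $\Phi(Q)\le\Phi(P)^\lambda$, if $\Phi$ preserves order;
\item $0<\Phi(P)<1$ and $\Phi(Q)\ge\Phi(P)^\lambda$, if $\Phi$ reverses order;
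\item $\Gamma(Q)\le\lambda\,\Gamma(P)=\lambda$.
\end{enumerate}
\end{proposition}

If $\Phi(P)=1$, then \eqref{eq:sandwich} makes $\Phi$ degenerate. This gives the claims
about $\Phi(P)$. The next three appendices prove the claims about $Q$, and the hypotheses
of the proposition remain in force there.

\section{Real-valued homomorphisms}\label{app:real}

We first rewrite case (b) of Theorem~\ref{thm:class} in the coordinates $\xi$ that
regularity provides at $z$. With $\partial_i=\partial/\partial\xi_i$ and
$\beta_i=\Lev\xi_i$,
\begin{equation}
\Lev h=\sum_i\beta_i\partial_ih(z)+\sum_{i,j}a_{ij}\partial_i\partial_jh(z)
+\int\Bigl(h-h(z)-\sum_i\xi_i\,\partial_ih(z)\Bigr)d\mu ,
\label{eq:local}
\end{equation}
for a new positive semidefinite matrix $a$. To check this, apply \eqref{eq:levy} to
$h-h(z)-\sum_i\xi_i\partial_ih(z)$, which has a critical point at $z$.

\begin{lemma}[Corners]\label{lem:corner}
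Let $N$ be as in Theorem~\ref{thm:class}\textup{(b)}, with $\Lev=0$ on $I$. For $i\in B$ put
$\gamma_i=\limsup_{\eta\downarrow0}\eta\log N(\xi_i+\eta)$, and suppose that each
$\gamma_i<\infty$. Then $a=\sum_vvv^{\mathsf T}$ for finitely many vectors $v$ whose
coordinates in $Z\cup B$ vanish. Moreover $\beta_i=0$ for $i\in Z$, and
$\int\xi_i\,d\mu\le\beta_i+\gamma_i$ for $i\in B$.
\end{lemma}

\begin{proof}
For $i\in Z$, the equations $\Lev\xi_i=\Lev\xi_i^2=0$ give $\beta_i=a_{ii}=0$. For $i\in B$
we have $\xi_i\ge0$ on $\Omega$, and
\[
\eta\log N(\xi_i+\eta)=\eta\log\eta-\beta_i+\frac{a_{ii}}\eta
+\int\bigl(\xi_i-\eta\log(1+\xi_i/\eta)\bigr)d\mu .
\]
The integrand is nonnegative and tends to $\xi_i$. Hence $a_{ii}=0$, and Fatou's lemma
gives the last inequality. A positive semidefinite matrix vanishes on every row whose
diagonal entry is zero.
\end{proof}

\begin{lemma}[Subadditive case]\label{lem:convex}
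If $N:R_+\to[0,\infty)$ satisfies \eqref{eq:N}, then
$\sum_yN(q_y)\le\bigl(\sum_xN(p_x)\bigr)^\lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:polya}, $N$ induces a function on $\mathcal P$. Theorem~\ref{thm:class}
applies to it, with $z\in V$. Subadditivity gives
\begin{equation}
N(p_x+\eta)\le N(p_x)+\eta .
\label{eq:eta}
\end{equation}
In case (a) we have $\log\sum_yN(q_y)=D_{z,\mu}(Q)$. Letting $\eta\downarrow0$ in
\eqref{eq:eta} gives $D_{z,\mu}(P)\le\log\sum_xN(p_x)$. Now use \eqref{eq:C}.

In case (b), \eqref{eq:eta} gives $\gamma_i\le0$ in Lemma~\ref{lem:corner}. Let
$\mu^\varepsilon$ be the restriction of $\mu$ to $\{|\theta-z|>\varepsilon\}$, and put
$\beta_i^\varepsilon=\beta_i-\int\xi_i\,d\mu^\varepsilon$. These numbers vanish for $i\in Z$
and are nonnegative for $i\in B$. Write $\theta(w)$ for the point near $z$ with coordinates
$\xi=w$. By (R3), for small $t>0$ the finite measure
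\[
\mu_{\varepsilon,t}=\mu^\varepsilon+t^{-1}\delta_{\theta(t\beta^\varepsilon)}
+t^{-2}\sum_v\bigl(\delta_{\theta(tv)}+\delta_{\theta(-tv)}\bigr)
\]
is carried by $\Omega$. Let $h$ be $\log q_y$, or $\log p_x$ with $z_x>0$. By
\eqref{eq:local},
\[
\lim_{\varepsilon\downarrow0}\lim_{t\downarrow0}\int(h-h(z))\,d\mu_{\varepsilon,t}
=\Lev h\in[-\infty,\infty).
\]
Apply \eqref{eq:C} to $D_{z,\mu_{\varepsilon,t}}$ and pass to the limit. This gives
\[
\sum_yN(q_y)\le\Bigl(\sum_{x:\,z_x>0}z_x\exp(-\Lev\log p_x)\Bigr)^\lambda .
\]
Each term on the right equals $\lim_{\eta\downarrow0}N(p_x+\eta)$, by $C^2$ convergence near
$z$ and monotone convergence elsewhere. By \eqref{eq:eta} it is at most $N(p_x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectrum} for maps to $([0,\infty),+,\cdot)$]
An additive map $[0,\infty)\to[0,\infty)$ is linear, so $\Phi$ fixes the scalars. It
therefore extends to an algebra homomorphism on $\R1\oplus J$. Put $j=P-1\in\mathcal C$.
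Since $\Phi(j)\ne0$ and $J$ is an ideal, the formula $a\mapsto\Phi(aj)/\Phi(j)$ extends
$\Phi$ to a homomorphism on $\mathcal A$. Put $N(f)=\Phi([f])$. This function is
multiplicative, and it is nonnegative because $\Phi$ has constant sign on $\mathcal C$.

If $\Phi$ preserves order, then $N$ is subadditive and Lemma~\ref{lem:convex} applies.

If $\Phi$ reverses order, then $N$ is superadditive. By Lemma~\ref{lem:polya}, $f<g$ on
$\Omega$ then implies $N(f)\le N(g)$. So $\log(f/g)\mapsto\log(N(f)/N(g))$, for
$f,g\in\mathcal P$, is a well-defined additive monotone map that fixes constants. Its domain
is a dense subgroup of $C(\Omega)$. By the Riesz theorem, $N(f)=\exp\int\log f\,d\mu$ on
$\mathcal P$ for a probability measure $\mu$. Also $N(p_x)\le N(p_x+\eta)$ for every $\eta>0$.
Therefore
\[
-\log\Phi(Q)=H_\mu(Q)\le\lambda H_\mu(P)\le-\lambda\log\Phi(P).\qedhere
\]
\end{proof}

\section{Derivations}\label{app:der}

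\begin{proof}[Proof of Proposition~\ref{prop:spectrum}(c)]
Replace $\Gamma(s)$ by $\Gamma(s)-\Gamma(\|s\|1)$. This does not change its values on
elements of mass one, and it makes $\Gamma$ positively homogeneous. Thus $\Gamma$ defines a
linear functional on $J$ such that
\[
\Gamma\ge0\text{ on }\mathcal C,\qquad\Gamma=0\text{ on }J^2,\qquad\Gamma(P-1)=1.
\]
We show that every such functional has $\Gamma(Q-1)\le\lambda$.

\emph{Localization.}
The first two properties and \eqref{eq:sandwich} give $0\le\Gamma(A-1)\le k\,\Gamma(P-1)$.
So these functionals form a convex set that is compact under pointwise convergence, and we
may assume that $\Gamma$ is an extreme point. For $f\in R_+$, the functional
$\Gamma_f(j)=\Gamma([f]j)$ has the first two properties. It is additive in $f$, because
$\Gamma$ vanishes on $J^2$. In particular
$\Gamma=\varepsilon\Gamma_f+\Gamma_{1-\varepsilon f}$ for small $\varepsilon$. Extremality
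gives $\Gamma_f=\chi(f)\Gamma$ with $\chi(f)\ge0$. The map $\chi$ extends to an algebra
homomorphism $R\to\R$, so it is evaluation at some $z\in\Omega$.

\emph{Extension.}
Let $\sigma:\R[p]\to\mathcal A$ be the homomorphism with $\sigma(p_x)=[p_x]$. Then
$\mathcal A=\sigma(\R[p])+J$ and $\sigma^{-1}(J)=I$. Choose a directional derivative
$\partial$ at $z$ with $\partial\xi_i=\Gamma(\sigma\xi_i)$ for $i\in Z$. On $I$, both
$\partial$ and $\Gamma\circ\sigma$ turn multiplication by $h$ into multiplication by $h(z)$.
By (R1) they agree on $I$. Hence
\[
\widetilde\Gamma(\sigma h+j)=\partial h+\Gamma(j)
\]
is well defined on $\mathcal A$ and satisfies the Leibniz rule at $z$.

The function $\varphi(f)=\widetilde\Gamma([f])$ is sublinear on $R_+$ and vanishes on
constants. It satisfies $\varphi(fg)=f(z)\varphi(g)+g(z)\varphi(f)$. On $\mathcal P$ put
\[
N(f)=f(z)\exp\bigl(\varphi(f)/f(z)\bigr).
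\]
The function $(s,t)\mapsto se^{t/s}$ is sublinear and increasing in $t$, so $N$ satisfies
\eqref{eq:N}. On $\{f(z)=1\}$ we have $\log N=\varphi$, which is convex.
Theorem~\ref{thm:class} gives $\varphi(f)=-f(z)\Lev\log f$ for a L\'evy functional at $z$
that vanishes on $I$. Lemma~\ref{lem:corner} applies, because
$\varphi(\xi_i+\eta)\le\varphi(\xi_i)$ for $i\in B$.

\emph{Identification.}
For a vector $v$ from Lemma~\ref{lem:corner}, define the Fisher information
\[
\mathcal I_v(E)=\sum_{s:\,E_z(s)>0}\frac{(\partial_vE_z(s))^2}{E_z(s)} .
\]
Let $E$ be admissible, and sum $\varphi$ over its entries using \eqref{eq:local}. The
derivatives of the entries sum to zero, so
\begin{equation}
\Gamma(E-1)=\sum_v\mathcal I_v(E)+\int\KL(E_z\Vert E_\theta)\,d\mu(\theta).
\label{eq:KLF}
\end{equation}
Apply this to the garbling of $P$ with entries $(p_x+\eta)/(1+d\eta)$, and let
$\eta\downarrow0$. By Fatou's lemma, the right side of \eqref{eq:KLF} at $E=P$ is at most
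$\Gamma(P-1)=1$. It remains to compare $Q$ with $P$ term by term.

As $t\downarrow0$, $D_{z,t\delta_\theta}(E)/t$ tends to $\KL(E_z\Vert E_\theta)$. So
\eqref{eq:C} gives $\KL(Q_z\Vert Q_\theta)\le\lambda\KL(P_z\Vert P_\theta)$.

Next, the points $\theta(tv)$ lie in $\Omega$ for small $t$ of either sign. Hence any entry
that vanishes at $z$ has zero derivative along $v$. For $b>0$ and $E\in\{P,Q\}$,
\[
\lim_{t\downarrow0}D_{z,(b/t)\delta_{\theta(-tv)}}(E)
=\log\sum_{s:\,E_z(s)>0}E_z(s)\exp\Bigl(b\,\frac{\partial_vE_z(s)}{E_z(s)}\Bigr)
=\tfrac12b^2\,\mathcal I_v(E)+O(b^3).
\]
So \eqref{eq:C} also gives $\mathcal I_v(Q)\le\lambda\mathcal I_v(P)$. By \eqref{eq:KLF},
$\Gamma(Q-1)\le\lambda$.
\end{proof}

\section{Tropical homomorphisms}\label{app:trop}

We do not classify the homomorphisms to $([0,\infty),\max,\cdot)$. They are controlled by a
degree bound, which we deduce from Lemma~\ref{lem:convex}.

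\begin{lemma}[Degree of a positive representation]\label{lem:degree}
Let $f$ be one of the $q_y$, and let $\lambda'>\lambda$. For all large $k$, the element
$f^k\in R$ has a representative with nonnegative coefficients and degree at most $\lambda'k$.
\end{lemma}

\begin{proof}
\emph{Step 1: low degree, with signs.}
Condition \eqref{eq:C} with $\mu=0$ gives $|f(z)|\le\|z\|_1^\lambda$ on $V$. On an irreducible
component of $V$ of dimension $e$, a generic linear projection $\pi$ to $\CC^e$ is finite and
satisfies $\|z\|\le C(1+\|\pi z\|)$. The minimal polynomial of $f$ over the function field of
$\CC^e$ has polynomial coefficients. Over a generic point, its roots are values of $f$ on the
fibre. Its $j$th coefficient is therefore $O((1+\|\pi z\|)^{\lambda j})$, and has degree at
most $\lambda j$. Multiplying these equations over the components and taking real parts gives
\[
f^s+a_1f^{s-1}+\dots+a_s=0\ \text{ in }R,\qquad\deg a_j\le\lambda j .
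\]
By induction, $f^k$ has a representative of degree at most $\lambda k+O(1)$.

\emph{Step 2: reduction modulo $I$.}
There is $r_0\ge1$ such that every polynomial $\sum_\alpha c_\alpha p^\alpha$ is congruent
modulo $I$ to one that has least degree in its class and whose coefficients have absolute sum
at most $\sum_\alpha|c_\alpha|r_0^{|\alpha|}$.

To see this, take a Gr\"obner basis of $I$ for a degree-compatible monomial order. Choose a
positive weight vector $w$ that induces the order on the finitely many monomials in the basis,
and put $r_x=t^{w_x}$. For large $t$, the leading term of each basis element outweighs all its
other terms together in the norm $\sum_\alpha|c_\alpha|\prod_xr_x^{\alpha_x}$. A division step
then cannot increase this norm. The final remainder has least degree in its class, and we take
$r_0=\max_xr_x$.

\emph{Step 3: nonnegative coefficients, with a small tail.}
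For $r\ge r_0$ and $h\in R_+$, let $\nu(h)$ be the infimum of $\sum_\alpha c_\alpha r^{|\alpha|}$
over the representatives of $h$ with all $c_\alpha\ge0$. This function is sublinear and
submultiplicative, and $\nu(h)\ge\max_\Omega h$. We claim that
\begin{equation}
\tau:=\lim_k\nu(f^k)^{1/k}\le(dr)^\lambda .
\label{eq:radius}
\end{equation}

We use the smoothing operations familiar from spectral seminorms (see Berkovich, 1990). If $N$
is sublinear and submultiplicative with $N(1)=1$, then so is $N^*(h)=\lim_kN(h^k)^{1/k}$, by the
binomial theorem. If moreover $N=N^*$ and $N(g)>0$, then so is $N_g(h)=\lim_kN(hg^k)/N(g)^k$.
Both are at most $N$, and $N_g(gh)=N(g)N_g(h)$.

Consider all such functions $N\le\nu$ that satisfy $N(fh)=\tau N(h)$ for every $h$. This family
contains $(\nu^*)_f$. It is closed under both operations and under infima of chains, so it has a
minimal member $N$. Minimality gives $N=N^*$, and $N=N_g$ whenever $N(g)>0$. Thus $N$ is
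multiplicative. Since $N(f)=\tau$ and $N(p_x)\le r$, Lemma~\ref{lem:convex} gives
\eqref{eq:radius}.

\emph{Step 4: absorbing the tail.}
Fix $0<\eta<\min_\Omega f$. Then $f-\eta\in R_+$, and
$f^k-\eta^k=(f-\eta)\sum_{j<k}f^j\eta^{k-1-j}$. By \eqref{eq:radius}, $f^k-\eta^k$ has a
representative with $c_\alpha\ge0$ and
\[
\sum_\alpha c_\alpha r^{|\alpha|}\le C_r\,2^k(dr)^{\lambda k},
\]
where $C_r$ does not depend on $k$. Split it as $g_k+h_k$, where $g_k$ collects the monomials of
degree at most $\lambda'k$. Reduce $h_k$ as in Step~2, and call the result $h_k'$.

Since $h_k=f^k-\eta^k-g_k$ in $R$, Step~1 shows that $\deg h_k'\le\lambda'k$ for large $k$. The
coefficients of $h_k'$ have absolute sum at most
\[
C_r\,2^k(dr)^{\lambda k}(r_0/r)^{\lambda'k}.
\]
Fix $r$ so large that $2d^\lambda r_0^{\lambda'}r^{\lambda-\lambda'}<\eta$. The sum is then less
than $\eta^k$ for large $k$. In the identity $f^k=g_k+\eta^k+h_k'$, combine each negative term
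$-cp^\alpha$ with a part $c$ of the constant $\eta^k$. In $R$ their sum equals
$c\bigl((\sum_xp_x)^{|\alpha|}-p^\alpha\bigr)$, which has nonnegative coefficients.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectrum} for maps to $([0,\infty),\max,\cdot)$]
On positive scalars, $\Phi$ is nondecreasing and equals one at each rational. So it equals one
on all of them.

Suppose that $\Phi$ preserves order. By Lemma~\ref{lem:degree} and homogenization, every entry of
$Q^{\otimes k}$ is represented by a form with nonnegative coefficients of a common degree
$n_k=\lambda'k+O(1)$. For small $\varepsilon>0$, a substochastic kernel therefore takes
$P^{\otimes n_k}$ to $\varepsilon Q^{\otimes k}$. The unused probability is $1-\varepsilon$ in
every state, so
\[
P^{n_k}\succeq\varepsilon Q^k+(1-\varepsilon)1 .
\]
Hence $\Phi(Q)^k\le\Phi(P)^{n_k}$. Let $k\to\infty$ and then $\lambda'\downarrow\lambda$.

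Suppose that $\Phi$ reverses order. For small $\varepsilon$, the entries
$(q_y-\varepsilon/|Y|)/(1-\varepsilon)$ form an admissible experiment $Q'$, and
$\varepsilon1+(1-\varepsilon)Q'\succeq Q$. Hence
$\Phi(Q)\ge\max\{1,\Phi(Q')\}\ge\Phi(P)^\lambda$.
\end{proof}

This completes the proofs of Proposition~\ref{prop:spectrum} and Theorem~\ref{thm:main}.

\section{Scope}

Proposition~\ref{prop:nec} and Theorem~\ref{thm:class} need no regularity. Regularity enters
through the local coordinates in Appendices~\ref{app:real} and~\ref{app:der}. We do not claim the
cost formula for sources that are not regular, or for targets with a zero on $\Omega$. Signal
spaces are finite throughout, so Liu's countable-signal monitors are not covered. The proof gives
no bound on the sample size at which dominance begins. It also does not decide large-sample
dominance in general when the cost is exactly one.

\section*{References}
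\begingroup
\small
\raggedright
\begin{itemize}
\item Balsubramani (2026), ``All you need is log,'' arXiv:2606.27349.
\item Bergweiler and Eremenko (2015), ``Distribution of zeros of polynomials with positive coefficients,'' \textit{Annales Academiae Scientiarum Fennicae Mathematica}.
\item Berkovich (1990), \textit{Spectral Theory and Analytic Geometry over Non-Archimedean Fields}, American Mathematical Society.
\item Blackwell (1953), ``Equivalent comparisons of experiments,'' \textit{Annals of Mathematical Statistics}.
\item De Angelis (2003), ``Asymptotic expansions and positivity of coefficients for large powers of analytic functions,'' \textit{International Journal of Mathematics and Mathematical Sciences}.
\item Farooq, Fritz, Haapasalo, and Tomamichel (2024), ``Matrix majorization in large samples,'' \textit{IEEE Transactions on Information Theory}, arXiv:2301.07353.
\item Fritz (2021), ``Abstract Vergleichsstellens\"atze for preordered semifields and semirings II,'' arXiv:2112.05949.
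\item Haapasalo (2026), ``Multivariate majorization of continuous statistical experiments,'' arXiv:2606.31296.
\item Keane and O'Brien (1994), ``A Bernoulli factory,'' \textit{ACM Transactions on Modeling and Computer Simulation}.
\item Liu (2026), ``Blackwell Boundaries,'' arXiv:2609.35062.
\item Michelen and Sahasrabudhe (2020), ``A characterization of polynomials whose high powers have non-negative coefficients,'' \textit{Discrete Analysis}, arXiv:1910.06890.
\item Mossel and Peres (2005), ``New coins from old: computing with unknown bias,'' \textit{Combinatorica}.
\item Mu, Pomatto, Strack, and Tamuz (2021), ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' \textit{Econometrica}, arXiv:1906.02838.
\item Naimark (1963), ``On commuting unitary operators in spaces with indefinite metric,'' \textit{Acta Scientiarum Mathematicarum (Szeged)}.
\item P\'olya (1928), ``\"Uber positive Darstellung von Polynomen,'' \textit{Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich}.
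\item Sasv\'ari (1994), \textit{Positive Definite and Definitizable Functions}, Akademie Verlag.
\item Tan and To (2018), ``Characterization of polynomials whose large powers have all positive coefficients,'' \textit{Proceedings of the American Mathematical Society}.
\item Verhagen, Tomamichel, and Haapasalo (2024), ``Matrix majorization in large samples with varying support restrictions,'' arXiv:2407.16581.
\end{itemize}
\endgroup

\end{document}
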